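# A sharp threshold for the order of closed-loop neuronal models

Claude

*Autonomous unpublished manuscript*

**Abstract.** A neuron can be modeled by an integrator in feedback with Generalized Orthonormal Basis Functions (GOBFs) and a static neural network. We determine, up to constant factors, how many basis functions such a model needs to reproduce the voltage in closed loop. The neuron is smooth, has capacitance $c$, starts at equilibrium, and satisfies a curvature condition met by the Hodgkin–Huxley model. The voltage error must stay within $\kappa t_sI/c$ over a fixed horizon, for all currents bounded by $I$, where $t_s\to0$ is the sampling period. The answer changes abruptly at $\kappa=1/2$. Below this value, the best poles require $\Theta(t_s^{-1/2})$ basis functions, and time delays require $\Theta(t_s^{-1})$. Above it, a bounded number of GOBFs suffices, and time delays require only $\Theta(\log(1/t_s))$. The models use the true capacitance, a chosen initial state, and a network of unrestricted size. The small models store the channel states in a ripple on their own voltage.

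## I. Introduction

This paper studies the smallest possible order of the neuronal model structure of Burghi, Schoukens and Sepulchre [1]. In that structure, an integrator stands for the membrane. The internal current is produced by a static Artificial Neural Network (ANN), which reads the voltage through a bank of GOBFs [3], [4]. It is proved in [1] that this cascade approximates any operator with fading memory [2]. That paper then asks which poles minimize the number of basis functions, and proposes the poles of a linearized internal current. In its example, a model with twelve time delays spikes but fails to burst, and the failure is attributed to the absence of slow timescales.

This reasoning concerns the internal current in open loop. So do quantitative results on the approximation of fading memory operators, such as [5], [6]. The identification problem of [1], however, only asks for the behavior from applied current to voltage. A model might solve it with far fewer basis functions by using its feedback loop as a memory.

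Feedback is known to have such power in other settings. Maass, Joshi and Sontag [7] show that it can make a fixed system universal, using a feedback law that sees the input and a separate readout. Siegelmann, Horne and Giles [8] store the state of a recurrent network in an output delay line, at the cost of a slowdown, again with access to the input. The structure of [1] is more constrained. Its ANN never sees the applied current, which corrupts everything written on the voltage. The same voltage must also track the neuron at every sample.

We show that feedback still saves basis functions above a tolerance equal to half the largest change that the input can make in the voltage during one sample. Below this tolerance, the model can be voltage-clamped, and open-loop approximation has the optimal order. Above it, the number of GOBFs can be kept bounded as the sampling period and the error tend to zero. We give matching bounds on both sides, for arbitrary poles and for time delays, under the assumptions of Section II. We know of no earlier threshold of this kind.

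Section II defines the minimal order. Section III states the theorem and its main ingredients, and Section IV applies it to conductance-based models. The longer proofs are in the Appendix.

## II. Problem statement

We write $|\cdot|$ for the maximum norm and $\Delta u_k=u_{k+1}-u_k$. The letter $C$ denotes positive constants that may change from line to line. They may depend on the neuron and on the numbers $I,T,\kappa$ below, but not on $t_s$, the model or the input. The same holds for $O(\cdot)$ and $\Theta(\cdot)$. The period $t_s$ is always assumed sufficiently small.

### A. Neuronal systems

We consider the forward-Euler neuron

$$
c\,\frac{v_{k+1}-v_k}{t_s}=-f(v_k,x_k)+i_k,\qquad x_{k+1}=x_k+t_s\,g(v_k,x_k), \tag{1}
$$

where $x_k\in\mathbb R^d$ collects the channel states and $f$ is the internal current. Coordinates are centered at an equilibrium, which need not be stable, and $(v_0,x_0)=0$.

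**Assumption 1.** The maps $f$ and $g$ are $C^3$, are bounded together with their derivatives up to order three, and vanish at the origin.

Boundedness is no restriction if the trajectories stay in a compact set independent of $t_s$, since $f$ and $g$ can be cut off outside that set.

**Assumption 2.** $\gamma:=f_x(0,0)\,g_{vv}(0,0)\neq0$.

This asks that the voltage dependence of the kinetics have a curvature that is visible in the current.

### B. Model structure

Following [1], take $n$ GOBFs with poles $\xi_0=0,\xi_1,\dots,\xi_{n-1}$ in the open unit disc, closed under conjugation. Let $q$ be the forward shift and $p(q^{-1})=\prod_{j=1}^{n-1}(1-\xi_jq^{-1})$. The GOBFs span the same space as the filters $q^{-j}/p(q^{-1})$, $0\le j<n$. Absorbing the change of basis in the ANN gives the *model of order $n$*

$$
\begin{aligned}
p(q^{-1})s_k&=\hat v_k,\qquad z_k=(s_k,\dots,s_{k-n+1}),\\
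\hat v_{k+1}&=\hat v_k+t_s\eta\,\bigl(i_k-\psi(z_k)\bigr).
\end{aligned} \tag{2}
$$

Here $\psi$ is an ANN with one hidden layer of logistic units, and $\eta$ stands for $1/c$. Since $\hat v_k$ is a linear function of $z_k$, the vector $z_k$ is the entire state of the model. Its initial value $z_0$ is a model parameter. The *time-delay* model is the case $p=1$.

### C. Minimal order problem

Fix $I,T>0$, and call an input *admissible* if $|i_k|\le I$ for all $k$. Let

$$K=\lfloor T/t_s\rfloor,\qquad a=t_sI/c .$$

**Definition 1.** A model is *$\kappa$-accurate* if $|\hat v_k-v_k|\le\kappa a$ for $0\le k\le K$ and every admissible input. We denote by $N_{\rm gobf}$ the least order of a $\kappa$-accurate model with $\eta=1/c$, and by $N_{\rm td}$ the same quantity for time-delay models.

As in the validation step of [1], the model and the neuron receive the same current. The tolerance is of order $t_s$, like the error of the Euler discretization. The poles and the ANN may depend on $t_s$.

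## III. Minimal order of the model

### A. The threshold

**Theorem 1.** *Let Assumptions 1 and 2 hold, and fix $I,T,\kappa>0$. As $t_s\to0$, the minimal orders are as follows.*

| | $\kappa<1/2$ | $\kappa>1/2$ |
|---|---|---|
| $N_{\rm gobf}$ | $\Theta(t_s^{-1/2})$ | $\Theta(1)$ |
| $N_{\rm td}$ | $\Theta(t_s^{-1})$ | $\Theta(\log(1/t_s))$ |

*The upper bounds need only Assumption 1. The lower bounds hold when $\psi$ is an arbitrary function and, if $\kappa<1$, for every $\eta$.*

*Proof:* See Appendices C, D and F. ∎

### B. Waveforms that the filters cannot see

Let $x_k[u]$ be the channel state obtained from $x_0=0$ when the voltage is a given sequence $u$. The first lemma uses a standard argument from the theory of widths [14].

**Lemma 1.** *Under Assumptions 1 and 2, for each $\mu\in(0,1/2]$ there is $\tau\in(0,T/4]$ such that, with $k_0=\lfloor\tau/t_s\rfloor$ and constants depending on $\mu$:*

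*(a) Every admissible input gives $|f(v_k,x_k)|\le\mu I$ for $k\le k_0$.*

*(b) Any $r\ge0$ linear functionals, with $r+d\le k_0/8$, vanish on a common sequence $u_0,\dots,u_{k_0}$ such that $u_0=0$, $u_k=0$ for $k\ge k_0/2$, and $|\Delta u_k|\le\mu a$. Its energy $E=t_s\sum_k u_k^2$ satisfies*

$$
E\ge \frac{1}{C(r+d)^{2}},\qquad |x_{k_0}[u]|\le CE,\qquad |f(0,x_{k_0}[u])|\ge\frac{|\gamma|}{4}E. \tag{3}
$$

*Proof:* See Appendix A. ∎

This already limits open-loop approximation. For $\mu=1/2$, part (a) shows that an admissible input makes the neuron follow $u$ exactly. Taking the filter outputs at time $k_0$ as functionals, we find two voltages, $u$ and $0$, that give the ANN the same argument. Matching the internal current within $\epsilon$ on all admissible trajectories therefore requires

$$n+d\ge C^{-1}\min\{\epsilon^{-1/2},t_s^{-1}\},$$

whatever the poles.

### C. Below the threshold, the model can be voltage-clamped

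Two further facts carry this obstruction to the closed loop. The first is that the state of an accurate model nearly determines the true current.

**Lemma 2.** *Let Assumption 1 hold. Suppose that two admissible inputs bring a $\kappa$-accurate model to the same state at a time $k\le K/2$, and bring the neuron to $(v_k,x_k)$ and $(v_k',x_k')$. Then, for all $t_1\in[t_s,T/4]$,*

$$|f(v_k,x_k)-f(v_k',x_k')|\le C\bigl(t_s/t_1+t_1|x_k-x_k'|\bigr).$$

*Proof:* See Appendix B. ∎

The second is that the input can impose a waveform on the model. This is where the constant $1/2$ arises.

**Lemma 3.** *Under Assumptions 1 and 2, a $\kappa$-accurate model has $|1-\eta c|\le\kappa$. If $\kappa<1/2$, take $\mu=1/2-\kappa$ in Lemma 1. Then, for every $u$ with $u_0=0$ and $|\Delta u_k|\le\mu a$, some admissible input gives $\hat v_k=u_k$ for $1\le k\le k_0$.*

*Proof:* Put $\theta=\eta c$ and $w_k=t_si_k/c\in[-a,a]$. By (1) and (2), $\hat v_{k+1}-v_{k+1}=\bar e+(\theta-1)w_k$, where $\bar e$ depends only on earlier inputs. Accuracy for both choices $w_k=\pm a$ gives

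$$|\bar e|+|1-\theta|a\le\kappa a, \tag{4}$$

and hence the first claim. Now suppose $|v_k-u_k|\le\kappa a$, as is the case for $k=0$. We have $\hat v_{k+1}=u_{k+1}$ precisely when

$$\theta w_k=\Delta u_k+(u_k-v_k)+\frac{t_s}{c}f(v_k,x_k)-\bar e .$$

By (4) and Lemma 1(a), the right side has modulus at most $(2\mu+2\kappa-|1-\theta|)a\le\theta a$. An admissible $w_k$ therefore exists. Accuracy gives $|v_{k+1}-u_{k+1}|\le\kappa a$, which completes the induction. ∎

### D. Above the threshold, the voltage can store the state

The second difference of the voltage is at most $2a+O(t_s^2)$ in modulus. Adding $\pm b\,(1,-1,1)$ to three consecutive samples changes it by $\pm4b$. If $b/a$ is a constant above $1/2$, no admissible input can hide the sign. The model thus has an error-free channel to its own future. Signaling through the plant is an idea of Witsenhausen [9], and the notion of error-free signaling is Shannon's [10].

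We use this channel to record $x_k$ periodically. Since $\psi$ is continuous and the input ranges over an interval, the encoder cannot round $x_k$ to a grid. For time delays we use a Gray code, as is done to contain metastability in circuits [11]. Continuous decoders come from the next lemma.

**Lemma 4.** *Let $\mathcal S\subset\mathbb R^n\times\mathbb R$ be nonempty and bounded, and let $\delta,\rho>0$. Suppose that $|z-z'|\le\rho$ implies $|y-y'|\le\delta$ for $(z,y),(z',y')\in\mathcal S$. Then some ANN satisfies $|\psi(z)-y|\le2\delta$ on $\mathcal S$.*

*Proof:* Choose $\Lambda$ with $\Lambda\rho\ge\sup|y-y'|$. The Lipschitz function $\psi_0(z)=\inf_{(z',y')\in\mathcal S}(y'+\Lambda|z-z'|)$ satisfies $y-\delta\le\psi_0(z)\le y$ on $\mathcal S$. ANNs are uniformly dense in the continuous functions on a compact set [15]. ∎

For a bounded order, we accumulate the ripple in finitely many filter states. These can only be moved slowly, and only be set within $O(a)$, whereas we shall need $x_k$ within $O(t_s^2)$. What makes this possible is that the motion of $x_k$ is predictable to second order. For $P=(t,v,x)$ and $P'=(t',v',x')$ in $\mathbb R^{d+2}$, define

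$$
\varrho(P,P')=|t'-t|+|v'-v|+\bigl|x'-x-(t'-t)g(v,x)\bigr|^{1/2}. \tag{5}
$$

Distances of this kind are classical in the geometry of vector fields [16]. One sample moves the neuron by $O(t_s)$ in $\varrho$. At equal times, a distance $O(t_s)$ determines $x$ within $O(t_s^2)$.

**Lemma 5.** *Under Assumption 1, there are $D\in\mathbb N$, $\alpha\in(0,1)$ and a continuous map $\iota:\mathbb R^{d+2}\to\mathbb R^D$, all depending only on $g$, with $\iota(0)=0$ and*

$$C^{-1}\varrho(P,P')^\alpha\le|\iota(P)-\iota(P')|\le C\varrho(P,P')^\alpha. \tag{6}$$

*Proof:* See Appendix E, which applies Assouad's theorem [12]. ∎

The filters will store $a t_s^{-\alpha}\iota(P)$. In $m$ samples this target moves by $O(am^\alpha)$, while the ripple can move the filters by a distance of order $am$. A large constant $m$ therefore suffices.

## IV. Example

Consider the Hodgkin–Huxley model [17]. For bounded currents and small $t_s$, its gates stay in $[0,1]$ and the leak keeps its voltage bounded, so Assumption 1 holds after a cutoff. In the original coordinates, with gates $\dot x_j=\alpha_j(v)(1-x_j)-\beta_j(v)x_j$,

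$$\gamma=\sum_j\frac{\partial f}{\partial x_j}\Bigl(\alpha_j''(v)(1-x_j)-\beta_j''(v)x_j\Bigr),$$

evaluated at rest. In units of mV, ms and $\mu\mathrm A/\mathrm{cm}^2$, sodium activation contributes about $-0.015$, sodium inactivation $0.0004$, and potassium activation $0.005$. Thus $\gamma\approx-0.01$, and all of Theorem 1 applies.

The upper bounds also apply to any bursting model that satisfies Assumption 1. For $\kappa>1/2$, a time-delay model with a window of duration $O(t_s\log(1/t_s))$ reproduces its bursts over the horizon, for every admissible input. Slow filters are therefore not necessary for bursting in the structure (2).

To fix the scale, take $t_s=0.0075$ ms as in [1], $c=1\,\mu\mathrm F/\mathrm{cm}^2$, and $I=60\,\mu\mathrm A/\mathrm{cm}^2$, which is three standard deviations of the noise used there. The threshold $a/2$ is then $0.225$ mV. Our result is asymptotic, and it does not assert that twelve delays suffice at these values.

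## V. Conclusion

Under Assumptions 1 and 2, we have found the minimal order of the structure of [1], up to constants, for every fixed $\kappa\ne1/2$. Below the threshold, approximating the internal current is optimal. Above it, feedback replaces a power of $1/t_s$ by a constant for GOBFs, and by a logarithm for time delays.

The case $\kappa=1/2$ remains open. We have not bounded the size of the ANN, nor shown that the small models can be learned from data. Their current often differs from the true internal current by more than $I$, so finding them would presumably require a criterion based on simulation error.

## Appendix: Proofs

### A. Proof of Lemma 1

By Assumption 1, $|f(v_k,x_k)|\le Ckt_s$. This gives (a) for small $\tau$.

Let $A=g_x(0,0)$ and $B=g_v(0,0)$. Add to the $r$ constraints the $d$ constraints

$$\sum_{k<k_0}(1+t_sA)^{k_0-1-k}Bu_k=0 .$$

Put $r'=r+d$ and $w=\lfloor k_0/(8r')\rfloor\ge k_0/(16r')$. Place $2r'$ adjacent tent functions of half-width $w$ and slope $\mu a$ in $[0,k_0/2]$. The coefficient vectors in $[-1,1]^{2r'}$ whose combinations satisfy the $r'$ constraints form a nonempty polytope. At a vertex, at least $r'$ coefficients equal $\pm1$. For the corresponding $u$,

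$$E\ge r't_s\mu^2a^2w^3/3\ge C^{-1}\mu^2\tau^3/r'^2 .$$

In the rest of this proof, constants do not depend on $\tau\le1$. We have $|u_k|\le C\tau$. The Gronwall and Cauchy–Schwarz inequalities give $|x_k|\le Ct_s\sum_j|u_j|\le C\sqrt{\tau E}$, where $x_k=x_k[u]$. By Taylor's formula,

$$g(u_k,x_k)=Ax_k+Bu_k+\tfrac12g_{vv}(0,0)u_k^2+O\bigl(|u_k||x_k|+|x_k|^2+|u_k|^3\bigr).$$

The remainders, multiplied by $t_s$, sum to $O(\tau E)$. In the variation of constants formula, the terms $Bu_k$ cancel by the added constraints, and $(1+t_sA)^j=1+O(\tau)$ for $j\le k_0$. Hence

$$x_{k_0}=\tfrac12g_{vv}(0,0)E+O(\tau E).$$

Since $E\le C\tau^3$, it follows that $f(0,x_{k_0})=\gamma E/2+O(\tau E)$. Fixing $\tau$ small gives (3). ∎

### B. Proof of Lemma 2

Continue both inputs by zero from time $k$. The two model trajectories then coincide, so $|v_j-v_j'|\le2\kappa a$ for $k\le j\le K$. Let $l=\lfloor t_1/t_s\rfloor$ and $y_j=f(v_j,x_j)-f(v_j',x_j')$. Summing the voltage equation gives

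$$\Bigl|\frac1l\sum_{j=k}^{k+l-1}y_j\Bigr|\le\frac{4\kappa I}{l}\le C\,\frac{t_s}{t_1}.$$

On this interval, Gronwall's inequality gives

$$|(x_j-x_j')-(x_k-x_k')|\le Ct_1\bigl(|x_k-x_k'|+t_s\bigr).$$

Also $y_j=M_j(x_j-x_j')+O(t_s)$, where $M_j$ is the average of $f_x(v_j,\cdot)$ on the segment from $x_j'$ to $x_j$. Both trajectories move at bounded speed, so $|M_j-M_k|\le Ct_1$. Thus $|y_j-y_k|\le C(t_1|x_k-x_k'|+t_s)$. Comparing $y_k$ with the average proves the lemma. ∎

### C. Proof of Theorem 1: lower bounds

*1) The case $\kappa<1/2$.* Take $\mu=1/2-\kappa$. If $n+d>k_0/8$, both lower bounds hold, so assume the contrary.

The state $z_{k_0}$ is an affine function of $\hat v_1,\dots,\hat v_{k_0}$. Apply Lemma 1 to the $r=n$ components of its linear part. For time delays, apply it with $r=0$ instead, since the last $n$ samples of $u$ vanish anyway. By Lemma 3, the model can be clamped to $u$ and to $0$, and it reaches the same state $z_{k_0}$ in both cases.

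The true voltages are within $\kappa a$ of $u$ and of $0$. By Gronwall's inequality, the true channel states at time $k_0$ are within $Ct_s$ of $x_{k_0}[u]$ and of $0$. Lemma 2 and (3) give

$$|\gamma|E/4\le C(t_s/t_1+t_1E).$$

Fixing $t_1$ small yields $E\le Ct_s$. For general poles, (3) then gives $n+d\ge C^{-1}t_s^{-1/2}$. For time delays it gives a contradiction, so $n+d>k_0/8$.

*2) The logarithmic bound for time delays.* We have $\theta=\eta c\ge\theta_0>0$. Here $\theta_0=1$ if $\eta=1/c$, and Lemma 3 allows $\theta_0=1-\kappa$ for any $\eta$ if $\kappa<1$.

Take $u$ from Lemma 1 with $\mu=1/2$ and $r=0$. For each $\lambda\in[0,1]$, an admissible input makes the neuron follow $\lambda u$ up to time $k_0$. Let $M=\lfloor t_s^{-1/3}\rfloor$. By (3) and the intermediate value theorem, there are $M$ values of $\lambda$ whose internal currents at time $k_0$ differ pairwise by at least $1/(CM)$.

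We now extend these $M$ experiments one sample at a time. Suppose that a set of them satisfies $|v_k-\bar v|\le\kappa a$ for a common $\bar v$. At time $k_0$ all of them do, with $\bar v=0$. In each experiment, the attainable values of $\hat v_{k+1}$ fill an interval of length $2\theta a$. By accuracy, these intervals lie in $[\bar v-Qa,\bar v+Qa]$, where

$$Q=2\kappa+1+\sup|f|/I .$$

Some point therefore belongs to a fraction at least $\theta_0/Q$ of the intervals. Steer those experiments to that point, discard the others, and take the point as the new $\bar v$.

Suppose $n<\log M/\log(Q/\theta_0)$. Then two experiments survive $n$ steps, and they have the same state $z_{k_0+n}$, with $k_0+n\le K/2$. Their internal currents still differ by at least $1/(CM)-Cnt_s$. Lemma 2 with $t_1=\sqrt{t_s}$ bounds this difference by $C\sqrt{t_s}$, which is a contradiction. ∎

### D. Proof of Theorem 1: upper bounds for $\kappa<1/2$

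Let $\mathcal V$ be the compact set of sequences $u_0,\dots,u_K$ with $u_0=0$ and $|\Delta u_k|\le t_s(I+\sup|f|+1)/c$. Let $\Phi(u)=f(u_K,x_K[u])$, and let $z(u)$ be the filter state at time $K$ when the filters start from zero and are driven by $u$. For time delays with $n=K+1$, the vector $z(u)$ determines $u$.

For GOBFs, take $\xi_1=\dots=\xi_{n-1}=\xi=1-t_s$. We claim that $z(u)=z(u')$ implies $|\Phi(u)-\Phi(u')|\le Cn^{-2}$.

Put $h=u-u'$. The outputs of the filters $(1-\xi q^{-1})^{-j}$, $0\le j<n$, are linear functions of $z$. Hence $h_K=0$, and $\sum_k\xi^{K-k}\pi(k)h_k=0$ for all polynomials $\pi$ of degree at most $n-2$.

Call a sequence $\phi$ *regular* if $\phi_k=O(1)$ and $\Delta\phi_k=O(t_s)$. In that case $\xi^{k-K}\phi_k$ is regular too. Jackson's theorem [18] states that an $L$-Lipschitz function on $[0,T]$ is uniformly within $O(LT/n)$ of a polynomial of degree at most $n-2$. Applying it to the linear interpolant of $\xi^{k-K}\phi_k$ gives

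$$\Bigl|t_s\sum_k\phi_kh_k\Bigr|\le\frac Cn\|h\|,\qquad\text{where }\|h\|^2=t_s\sum_kh_k^2. \tag{7}$$

Since $h$ is itself regular, $\|h\|\le C/n$.

Let $A_k,B_k,M_k$ be the averages of $g_x,g_v,f_x$ on the segment joining $(u_k,x_k[u])$ to $(u_k',x_k[u'])$. Then $\Phi(u)-\Phi(u')=t_s\sum_{k<K}\phi_kh_k$, with

$$\phi_k=M_K(1+t_sA_{K-1})\cdots(1+t_sA_{k+1})B_k .$$

This sequence is regular, because $A_k$ is bounded and $B_k$ is regular. The claim follows from (7).

By compactness, Lemma 4 applies to $\{(z(u),\Phi(u)):u\in\mathcal V\}$, with $\delta=Cn^{-2}$ for GOBFs and $\delta=t_s^2$ for time delays. Run (2) from $z_0=0$ with the resulting ANN, and suppose $2\delta\le1$. By induction, $\hat v_0,\dots,\hat v_k$, preceded by zeros, belongs to $\mathcal V$, and

$$|\psi(z_k)-f(\hat v_k,x_k[\hat v])|\le2\delta .$$

Gronwall's inequality gives $|\hat v_k-v_k|\le C\delta$. This is at most $\kappa a$ for time delays, and also for GOBFs when $n$ is a large constant multiple of $t_s^{-1/2}$. ∎

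### E. Proof of Lemma 5

We use two published results.

- If a symmetric distance function satisfies the triangle inequality up to a constant factor, then every sufficiently small power of it is comparable to a metric [13, Proposition 14.5].
- Suppose that a metric space is doubling, meaning that each ball is covered by a bounded number of balls of half its radius. Then the square root of its metric admits a bi-Lipschitz embedding in some $\mathbb R^D$ [12].

Write $g(P)=g(v,x)$ and $\omega(P,P')=x'-x-(t'-t)g(P)$. With $\varrho=\varrho(P,P')$, we have $|x'-x|\le\varrho^2+C\varrho$. Since $g$ is Lipschitz and bounded, $|g(P')-g(P)|\le C\varrho$. The identities

$$
\begin{aligned}
\omega(P',P)&=-\omega(P,P')+(t'-t)\bigl(g(P')-g(P)\bigr),\\
\omega(P,P'')&=\omega(P,P')+\omega(P',P'')+(t''-t')\bigl(g(P')-g(P)\bigr)
\end{aligned}
$$

then give $\varrho(P',P)\le C\varrho(P,P')$ and $\varrho(P,P'')\le C(\varrho(P,P')+\varrho(P',P''))$. The first result, applied to the symmetrization of $\varrho$, shows that $\varrho^{2\alpha}$ is comparable to a metric for some $\alpha\in(0,1/2]$.

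The set $\{P':\varrho(P,P')\le R\}$ has Lebesgue measure $R^{2+2d}$ times a constant independent of $P$. Comparing volumes bounds the size of any $R/2$-separated subset of a metric ball of radius $R$, so the metric is doubling. The second result gives $\iota$, which we translate so that $\iota(0)=0$. It is continuous by (5) and (6). ∎

### F. Proof of Theorem 1: upper bounds for $\kappa>1/2$

Fix $\kappa'\in(1/2,\kappa)$, and put $b=\kappa'a$ and $\beta=2\kappa'-1$, so that $4b=2a+2\beta a$. We use order $n=3m$, where $m=16S$ and $S\ge3$, in one of two ways:

- for time delays, $p=1$ and $m=\Theta(\log(1/t_s))$;
- for GOBFs, $p(q^{-1})=1-(1-t_s)q^{-m}$ and $m$ is a large constant.

In the second case, $m$ poles have modulus $(1-t_s)^{1/m}$ and the others are zero. Below, the constants $C$ do not depend on $m$. In both cases $m^2t_s\to0$.

We first describe a periodic scheme, and then realize it with a single ANN.

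*1) Frames.* Frame $r$ consists of the times $k=rm+j$ with *phase* $0\le j<m$. We define a ripple $e_k$ on each frame. For $j<12S$, set $e_k=bH_j$, where the *header* is

$$H=(-1,1,1,-1,1,-1,-1,1,-1,1,\dots).$$

Thus $H_j=(-1)^{j+1}$, except that the signs at $j=2,3,4,5$ are reversed. The rest of the frame consists of $S$ *slots* of four samples. On slot $l$, the ripple is $b\sigma_l(1,-1,1,-1)$, with a symbol $\sigma_l\in[-1,1]$ specified below. We have $|e_k|\le b$, and $e$ sums to zero on each frame.

A *run* is determined by an admissible input and a perturbation $|\nu_k|\le t_s^2$, both zero for $k<0$. It starts at $k=-3m$ with $\tilde v=0$ and $\tilde x=0$, all earlier values of $s$ being zero. It obeys

$$
\tilde v_{k+1}=\tilde v_k+\frac{t_s}{c}\bigl(i_k+\nu_k-f(\tilde v_k,\tilde x_k)\bigr),\qquad
p(q^{-1})s_k=\hat v_k=\tilde v_k+e_k, \tag{8}
$$

and, within each frame,

$$\tilde x_{k+1}=\tilde x_k+t_sg(\hat v_k,\tilde x_k). \tag{9}$$

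At the end of frame $r$, a fixed continuous decoder maps the samples of $s$ in that frame to a vector $X_r$. The state $\tilde x_{(r+1)m}$ is obtained by replaying the $m$ steps (9) from $X_r$, with the same values $\hat v_k$. We shall prove by induction on $r$ that

$$|X_r-\tilde x_{rm}|\le C_0t_s^2, \tag{10}$$

with $C_0$ independent of $m$.

While (10) holds, each replay changes $\tilde x$ by at most $2C_0t_s^2$ relative to (9). Since $f$ and $g$ are bounded, $|\hat v_k|$ and $|\tilde x_k|$ then stay below a constant $L$ up to time $K$.

For $k,k'$ in the same frame, (8) and (9) give

$$|\Delta\tilde v_k-\Delta\tilde v_{k'}|\le2a+Cmt_s^2\le4b-\beta a. \tag{11}$$

For a slot $l$ starting at time $k$, write $\langle y\rangle_l=y_k-2y_{k+1}+y_{k+2}$. By (11),

$$|\langle\hat v\rangle_l-4b\sigma_l|\le4b-\beta a. \tag{12}$$

*2) The code for time delays.* Let $J=\lceil\log_2(1+2L/t_s^2)\rceil$ and $S=dJ$. A Gray code gives a piecewise linear path $\Gamma:[0,2^J-1]\to[-1,1]^J$ along the edges of the cube. It visits each vertex once, at an integer argument. Extend it by constants to $\mathbb R$. Each coordinate $y$ of $\tilde x_{rm}$ is assigned $J$ slots, whose symbols are $\Gamma((y+L)/t_s^2)$.

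If $y,y'\in[-L,L]$ and $|y-y'|>2t_s^2$, their symbol vectors lie on disjoint edges. Some coordinate is then $+1$ on one edge and $-1$ on the other. By (12), the two values of $\langle\hat v\rangle_l$ in that slot differ by at least $2\beta a$.

Apply Lemma 4, with $\rho=\beta a$ and $\delta=2t_s^2$, to the pairs $(W,y)$ such that $|y|\le L$ and $|W-4b\,\Gamma((y+L)/t_s^2)|\le4b-\beta a$. Since $s=\hat v$, this gives a continuous decoder satisfying (10) with $C_0=4$.

*3) The code for GOBFs.* Take $D,\alpha,\iota$ from Lemma 5. Let $S$ be a multiple of $D$, and split the slots into $D$ equal groups. Let $R_r\in\mathbb R^D$ collect the sums of $\langle s\rangle_l$ over these groups in frame $r$. By the choice of $p$, each component of $R_r-(1-t_s)R_{r-1}$ is the sum of $\langle\hat v\rangle_l$ over its group. Define

$$P_r=(rmt_s,\hat v_{rm},\tilde x_{rm}),\qquad R_r^*=at_s^{-\alpha}\iota(P_r).$$

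We shall maintain

$$|R_r-R_r^*|\le4b. \tag{13}$$

We first construct the decoder. Consider all pairs $(R,P)$ with $|R-at_s^{-\alpha}\iota(P)|\le4b$, where $P=(t,v,x)$ satisfies $t\in mt_s\mathbb Z$, $|t|\le T$ and $|v|,|x|\le L$. If two such pairs have $|R-R'|\le a$, then (6) gives $\varrho(P,P')\le C_1t_s$, with $C_1$ independent of $m$. For $m>C_1$ this forces $t=t'$, and then (5) gives $|x-x'|\le C_1^2t_s^2$.

Lemma 4, applied to each coordinate, provides a continuous function of $R$ that recovers $x$ within $2C_1^2t_s^2$. Thus (13) implies (10). The same lemma recovers $t$ within $t_s$. Composing with a continuous function that is constant within distance $t_s$ of each point of $mt_s\mathbb Z$ recovers $t$ exactly.

We now choose the symbols. Before slot $l$, let $\chi$ be the component of $R_r^*-(1-t_s)R_{r-1}$ belonging to its group, minus the values $\langle\hat v\rangle$ of the earlier slots of that group. Let $\sigma_l$ be $\chi/(4b)$ clipped to $[-1,1]$. By (12), the next discrepancy satisfies

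$$|\chi-\langle\hat v\rangle_l|\le\max\{|\chi|,4b\}-\beta a .$$

Hence (13) holds provided that the initial discrepancies are at most $\beta aS/D$.

Suppose that (13) holds up to frame $r-1$. During the replay of that frame, all values of $g$ are within $Cmt_s$ of $g(P_{r-1})$. Together with (10), this gives

$$|\tilde x_{rm}-\tilde x_{(r-1)m}-mt_sg(P_{r-1})|\le Cm^2t_s^2 .$$

It follows that $\varrho(P_{r-1},P_r)\le Cmt_s$. Since $\iota(P_{r-1})$ is bounded, (6) yields

$$|R_r^*-(1-t_s)R_{r-1}|\le|R_r^*-R_{r-1}^*|+t_s|R_{r-1}^*|+4b\le Cam^\alpha .$$

The same bound holds in the first frame, because $R_{-4}=0$ and $\varrho(0,P_{-3})\le Cmt_s$. As $\alpha<1$, a large constant $m$ gives $Cm^\alpha\le\beta m/(16D)$. This proves (13), and hence (10).

*4) Every run tracks the neuron.* Write $\tilde x_{k+1}=\tilde x_k+t_sg(\tilde v_k,\tilde x_k)+\zeta_k$. In frame $r$,

$$\zeta_k=t_s\,g_v(\tilde v_{rm},\tilde x_{rm})\,e_k+O(mt_s^3),$$

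apart from one replay term of size at most $2C_0t_s^2$. The ripple sums to zero, so a complete frame contributes $O(m^2t_s^3+t_s^2)$ to $\sum\zeta_k$. An incomplete frame contributes $O(mt_s^2)$. There are $O(1/(mt_s))$ frames, so all partial sums of $\zeta_k$ are $O(mt_s^2+t_s/m)$.

Extend the neuron by zero to negative times, sum (1) and the equations of the run, and apply Gronwall's inequality. This gives

$$|\tilde v_k-v_k|\le C(mt_s^2+t_s/m),\qquad k\le K .$$

For large $m$ and small $t_s$, the right side is at most $(\kappa-\kappa')a$. Therefore $|\hat v_k-v_k|\le\kappa a$ in every run.

*5) The state determines the phase.* The increments $\Delta H_0,\dots,\Delta H_5$ are $2,0,-2,2,-2,0$, and $\Delta H_j=2(-1)^j$ afterwards. For each offset $1\le o\le m/2$, there are $j_1,j_2$ such that

$$\Delta H_{j_1}-\Delta H_{j_2}=4,\qquad\Delta H_{j_1+o}-\Delta H_{j_2+o}=-4 .$$

Indeed, take $(j_1,j_2)=(6,7)$ for odd $o$, $(0,4)$ for $o=2$, and $(3,4)$ for even $o\ge4$. All samples involved lie in the header, since $8+m/2<12S$.

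Consider states $z,z'$ of two runs, at nonnegative times with different phases. After exchanging them if necessary, the second phase exceeds the first by such an offset $o$, modulo $m$. Each state determines the last $2m$ values of $\hat v$ linearly, and these include a complete frame of the first run.

Evaluate $\Delta\hat v$ at the two window positions where that frame has phases $j_1$ and $j_2$, and subtract. By (11), the result is at least $\beta a$ for $z$, and at most $-\beta a$ for $z'$. This linear functional of the state has norm at most $8$. Hence $|z-z'|\ge\beta a/4$.

*6) A single ANN.* Let $k=rm+j\ge0$. The state $z_k$ contains $s$ on frames $r-2$ and $r-1$, and on frame $r$ up to time $k$. It therefore gives $\hat v$ from the start of frame $r-1$ onwards. From these data we compute continuously:

- the vector $X_{r-1}$ and, for GOBFs, the time $(r-1)mt_s$;
- the states $\tilde x_{rm}$ and $\tilde x_k$, using (9);
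- the ripple values $e_k$ and $e_{k+1}$, since each symbol depends only on data preceding its slot.

There are thus continuous functions $\psi_0,\dots,\psi_{m-1}$ on $\mathbb R^n$, independent of $r$, such that in every run

$$\psi_j(z_k)=f(\hat v_k-e_k,\tilde x_k)-c\,\Delta e_k/t_s .$$

By (8), every run satisfies $\Delta\hat v_k=(t_s/c)(i_k+\nu_k-\psi_j(z_k))$.

Let $\mathcal S$ be the bounded set of pairs $(z_k,\psi_j(z_k))$, over all runs and $0\le k<K$. By step 5, sufficiently close states have the same phase. Each $\psi_j$ is uniformly continuous on bounded sets. Lemma 4 therefore gives an ANN with $|\psi(z_k)-\psi_j(z_k)|\le t_s^2$ on $\mathcal S$.

All runs have the same $z_0$. Start (2) there, with this ANN and $\eta=1/c$. By induction on $k$, its trajectory under any admissible input is a run, with $\nu_k=\psi_j(z_k)-\psi(z_k)$. By step 4, the model is $\kappa$-accurate. Its order $3m$ is $O(\log(1/t_s))$ for time delays and $O(1)$ for GOBFs. ∎
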